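\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\begin{document}

\title{Three Algorithms for Fair Division of Goods and Bads with a Common Order of Importance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Goods and Bads with a Common Order of Importance}
\institute{}
\maketitle

\begin{abstract}
Aleksandrov and Walsh compute an EFX allocation of mixed manna in one pass over the items when additive agents agree on the absolute value of each item. We ask what survives if the agents agree only on the \emph{order} of these values. With non-zero utilities, we show that one pass can guarantee EFX exactly when there are two agents, or three agents and no mixed items. For any number of agents, we show that identically ordered pure bads have an EFX allocation without envy cycles. With such bads and arbitrary other items, EF1$^3$ can therefore be strengthened to EFX on the bads. Finally, with a common order and no mixed items, EFX allocations exist for any number of agents if there is just one good or just one bad. All our algorithms run in polynomial time. Existence of EFX under a common order alone remains open.
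\end{abstract}

\section{Introduction}\label{sec:intro}

A mixed manna is a set of items that agents may like or dislike. An allocation of it is envy-free up to any item (EFX) if an envious agent stops envying once she drops any item that she dislikes, and also once the envied agent loses any item that she likes. With additive utilities, such allocations might not exist \cite{hosseini,hetao}. It is thus natural to look for the kinds of agreement between agents that guarantee them.

Aleksandrov and Walsh \cite{aw} found one such kind. If the agents agree on the absolute value of each item, then their Minimax algorithm returns an EFX allocation. It goes once through the items, from the most to the least important one, and adds each item to some bundle. Two other results of this type need much less agreement. With only goods \cite{plaut}, or only bads \cite{li}, it is enough that the agents \emph{rank} the items in the same way.

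These three domains have an obvious common generalization. We call utilities \emph{absolute ordered} if all agents rank the absolute values of the items in the same way. For instance, heirs may agree that the house matters more than the mortgage, and the mortgage more than the car, without agreeing on any figure. Our question is the following.

\begin{quote}
\emph{Does the one-pass approach to EFX survive when identical absolute values are replaced by identically ordered ones? If not, how much of EFX can be kept?}
\end{quote}

The obstacle is envy cycles. A new good should go to an agent whom nobody envies, and cycles may leave no such agent. With absolute identical utilities, Minimax never creates a cycle. With only goods, cycles can be removed by passing bundles along them. With bads, this step may destroy even envy-freeness up to one item (EF1) \cite{bhaskar}.

We obtain three main results, all for additive utilities and in polynomial time.
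\begin{enumerate}
\item Identically ordered pure bads have an EFX allocation with \emph{no envy cycle}, for any number of agents (Theorem~\ref{thm:acyclic} and Corollary~\ref{cor:acyclic}). Hence, with such bads and arbitrary goods and mixed items, some allocation is EFX on the bads, EF1 on the goods and EF1 overall (Theorem~\ref{thm:parts}). This lies between the property EF1$^3$ of \cite{aw}, which can always be achieved, and their EFX$^3$, which fails even with identical utilities.
\item Three agents with absolute ordered utilities and no mixed items always have an EFX allocation (Theorem~\ref{thm:three}). With non-zero utilities, one pass finds it, and this is exactly as far as one pass goes. It fails with four or more agents, and with three agents and mixed items (Corollary~\ref{cor:onepass}).
\item With absolute ordered utilities and no mixed items, EFX allocations exist for any number of agents if, apart from one item, all goods precede all bads in the order (Theorem~\ref{thm:one}). This covers all such problems with one good or one bad.
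\end{enumerate}

The second result answers the first question completely. The other two answer the second question in part. We do not decide whether EFX allocations exist for all absolute ordered utilities.

Sections~\ref{sec:work}, \ref{sec:pre} and~\ref{sec:mot} contain related work, definitions and an example. Sections~\ref{sec:bads}, \ref{sec:pass} and~\ref{sec:any} prove the three results in turn. Section~\ref{sec:con} concludes.

\section{Related work}\label{sec:work}

For goods, EF1 is due to Budish \cite{budish} and EFX to Caragiannis et al.\ \cite{caragiannis}. Plaut and Roughgarden \cite{plaut} showed that the envy-cycle elimination of Lipton et al.\ \cite{lipton} gives EFX when additive agents rank the goods identically. For bads, Bhaskar, Sricharan and Vaish \cite{bhaskar} observed that only some cycles are safe to eliminate. They use top-trading cycles, in which each agent moves to a favourite bundle. With these, Li, Li and Wu \cite{li} obtained EFX for identically ordered bads, and Kobayashi, Mahara and Sakamoto \cite{kobayashi} later allowed one agent to disagree. Top trading produces an agent who envies nobody, but it may leave every agent envied (see Section~\ref{sec:mot}). By comparison, we remove all cycles. Without a common order, He and Tao \cite{hetao} showed that EFX allocations of additive bads might not exist for four or more agents. For three agents, the question is open to our knowledge; see \cite{zhang} for up to eight bads.

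For mixed manna, Aziz et al.\ \cite{aziz} defined EF1 and EFX and gave the double round-robin algorithm for EF1. Aleksandrov and Walsh \cite{aw} adapted it to EF1$^3$. Our Theorem~\ref{thm:parts} reuses its idea that envy for the goods and envy for the bads should run in opposite directions. Hosseini et al.\ \cite{hosseini} gave a problem with four agents, one good and six bads that has no EFX allocation. Their agents have two different orders of importance, and Theorem~\ref{thm:one} shows that this is necessary. Livanos, Mehta and Murhekar \cite{livanos} considered identically ordered pure bads together with items whose positive utilities are identical. They define EFX by requiring \emph{either} the condition on goods \emph{or} the condition on bads. We require both, as in \cite{aw,aziz,hosseini}, and we assume no common cardinal values.

Our one-pass model is related to online fair division with reallocations \cite{he}, but our items arrive sorted and whole bundles may be exchanged for free. Our use of bundles that are within one item of a favourite is in the spirit of the approximate auction of Demange, Gale and Sotomayor \cite{demange}.

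\section{Formal preliminaries}\label{sec:pre}

There are agents $[n]$ with $n\geq 2$ and indivisible items $[m]$. Agent $a$ has utility $u_a(t)\in\mathbb{R}$ for item $t$, and $u_a(X)=\sum_{t\in X}u_a(t)$ for a bundle $X$. We write $|t|_a$ for $|u_a(t)|$. For running times, we take utilities to be integers.

We use the terms of \cite{aw}. An item is \emph{mixed} if it has both a positive and a negative utility, and a \emph{dummy} if all its utilities are zero. Any other item is a \emph{good} (no negative utility) or a \emph{bad} (no positive utility). A good or bad is \emph{pure} if none of its utilities is zero.

\begin{definition}
Utilities are \emph{absolute ordered} if the items are numbered so that $|1|_a\geq\ldots\geq|m|_a$ for each agent $a$. Item $s$ \emph{precedes} item $t$ if $s<t$. The pure bads are \emph{ordered} if they can be numbered in this way among themselves.
\end{definition}

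An \emph{allocation} $A=(A_1,\ldots,A_n)$ of a set of items partitions that set into $n$ possibly empty bundles. Our existence results allocate all items. Given $A$, let $M_a=\max_b u_a(A_b)$. A bundle attaining $M_a$ is a \emph{favourite} of $a$, and $r_a=M_a-u_a(A_a)$ is her \emph{regret}.

\paragraph{\bf Envy-freeness up to one item}
Agent $a$ \emph{envies} a bundle $Y$, or its holder, if $u_a(Y)>u_a(A_a)$. The allocation is \emph{EF1} if, whenever $a$ envies $b$, some item $t$ satisfies $u_a(A_a\setminus\{t\})\geq u_a(A_b\setminus\{t\})$. For additive utilities, the definition of EFX in \cite{aw} reads as follows.

\begin{definition}
An allocation is \emph{EFX} if each agent $a$ satisfies
\begin{description}
\item[(B)] $r_a\leq|t|_a$ for each $t\in A_a$ with $u_a(t)<0$, and
\item[(G)] $u_a(Y)-u_a(A_a)\leq|t|_a$ for each other bundle $Y$ and $t\in Y$ with $u_a(t)>0$.
\end{description}
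\end{definition}

\paragraph{\bf Envy-freeness by parts}
Let $A^+$ (respectively, $A^-$) keep in each bundle of $A$ only the items with positive (negative) utility for its holder. Then $A$ is \emph{EF1$^3$} if $A$, $A^+$ and $A^-$ are all EF1, and \emph{EFX$^3$} if they are all EFX. It is \emph{EF1-EF1-EFX} if $A$ and $A^+$ are EF1 and $A^-$ is EFX.

\paragraph{\bf Pareto-optimality}
An allocation is \emph{Pareto-optimal} (PO) if no other allocation is better for some agent and worse for none.

\paragraph{\bf Basic moves}
A \emph{reassignment} permutes the bundles among the agents. To \emph{rotate} a cycle of agents, we give each of them the bundle of the next one. An allocation is \emph{acyclic} if it has no envy cycle. An acyclic allocation has an unenvied bundle. Repeatedly rotating envy cycles ends after at most $n^2$ steps, because each mover gets a strictly better one of $n$ fixed bundles.

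An unallocated item $t$ is \emph{small} if $|t|_a\leq|s|_a$ for each agent $a$ and allocated item $s$. The next lemma collects standard facts \cite{bhaskar,li,plaut}. The bundles in it may contain mixed items.

\begin{lemma}\label{lem:moves}
Let $A$ be an EFX allocation and let $t$ be a small item.
\begin{enumerate}
\item[(a)] After a reassignment, (G) holds for each agent whose utility has not dropped. Both (B) and (G) hold for each agent who keeps her bundle or gets a favourite.
\item[(b)] In any allocation of the same items, with or without $t$, an agent $a$ with regret at most $|t|_a$ satisfies (B) and (G).
\item[(c)] Suppose that $t$ is a pure good added to an unenvied bundle, or a pure bad added to a bundle that is a favourite of its holder. Then the result is EFX, and the new regret of each agent $a$ is at most $\max\{r_a,|t|_a\}$.
\item[(d)] In some EFX reassignment, some agent holds a favourite.
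\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) are immediate from the definition. In (c), a good helps its holder, and any other agent $a$ envies the enlarged bundle by at most $|t|_a$. This is within (B) and (G) because $t$ is small. A bad leaves its holder $a$ with regret at most $|t|_a$, so (b) applies, and it increases nobody else's envy. For (d), let each agent point to the holder of one of her favourites. Rotate a cycle of pointers, possibly a loop, and use (a). \qed
\end{proof}

\begin{lemma}\label{lem:zero}
To find EFX allocations for absolute ordered utilities without mixed items, we may assume that each item is a pure good or a pure bad. The reduction keeps the order, keeps goods as goods and bads as bads, and turns dummies into bads at the end of the order.
\end{lemma}

\begin{proof}
Let $\delta>0$ be a lower bound on all non-zero values $|u_a(X)-u_a(Y)|$. For integers, take $\delta=1$. Let $\varepsilon=\delta/(2m)$. Replace each zero utility by $\varepsilon$ if the item is a good, and by $-\varepsilon$ otherwise. Zero utilities come last for each agent, so the order is kept and dummies are at its end. Each EFX condition of the original problem has the form $u_a(X)\geq u_a(Y)$ with $X,Y$ disjoint, and it is also a condition of the new problem. If it holds there, then originally $u_a(X)-u_a(Y)\geq-m\varepsilon>-\delta$. Hence $u_a(X)\geq u_a(Y)$. \qed
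\end{proof}

\section{Further motivation}\label{sec:mot}

Ann, Ben and Cleo share a flat. They need to clean the oven, do the shopping and wash three windows. They agree on the order of these chores, but not on their utilities.

\begin{center}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{l|ccc}
 & oven & shopping & each window\\ \hline
Ann & $-5$ & $-4$ & $-2$\\
Ben, Cleo & $-7$ & $-3$ & $-2$
\end{tabular}
\end{center}

The algorithm of \cite{li} may give the oven to Ben, the shopping to Cleo and all windows to Ann. This is EFX. However, Ann and Ben envy each other, and both envy Cleo. If Ann and Ben swap, then Ben envies Cleo even without one window, and EFX is lost.

Now a neighbour brings a present. If it is worth $1$ to everybody, then nobody can take it without violating EFX, because everybody is already envied. If it is worth $10$, then nobody can take it without violating even EF1.

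There is a better way to split the chores. Give the oven to Ann, the shopping and one window to Ben, and two windows to Cleo. This is EFX and acyclic, and nobody envies Ann. She can take the first present under EFX, or the second under EF1. We next show that such a split always exists.

\section{Ordered bads}\label{sec:bads}

Algorithm~\ref{alg:records} adds a small pure bad $t$ to an acyclic EFX allocation. It keeps the bundles in a line $X_1,\ldots,X_n$ and uses the following notions.

A bundle $X_k$ is a \emph{record} for agent $a$ if $u_a(X_k)\geq u_a(X_l)$ for all $l<k$. An allocation is acyclic if and only if its bundles can be lined up so that each agent holds one of her records. A bundle $X$ is \emph{close} for $a$ if $u_a(X)\geq M_a-|t|_a$. An agent is \emph{content} if her own bundle is close, and \emph{discontent} otherwise. Moving an agent to a close record is harmless in both respects: a close bundle keeps her EFX, and a record keeps the allocation acyclic.

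Draw an arc from bundle $X$ to bundle $Y$ if the holder of $X$ is content and $Y$ is a close record for her. Let $R$ be the set of bundles that have a path, possibly of length zero, to a bundle of a discontent agent.

\begin{theorem}\label{thm:acyclic}
Let $A$ be an acyclic EFX allocation and let $t$ be a small pure bad. In polynomial time, Algorithm~\ref{alg:records} reassigns the bundles and adds $t$ to one of them so that the result is acyclic and EFX.
\end{theorem}

\begin{algorithm}
\caption{Adding a bad to an acyclic EFX allocation.}\label{alg:records}
\begin{algorithmic}[1]
\Procedure{Close Records}{$A,t$}
\State line up the bundles so that each agent holds a record
\Loop
\State compute $R$
\If{$R$ contains all bundles}
\State point each discontent agent to a favourite
\State point each content agent to the next bundle on a shortest path
\Statex \hspace{6em} from her bundle to a bundle of a discontent agent
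\State rotate a cycle of these pointers \Comment{the line is unchanged}
\ElsIf{$X_k\notin R$ and $X_{k+1}\in R$ for some $k$}
\State exchange $X_k$ and $X_{k+1}$ in the line \Comment{the holders are unchanged}
\Else
\State add $t$ to $X_n$
\State eliminate all envy cycles among the holders of bundles outside $R$
\State \Return the allocation
\EndIf
\EndLoop
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{proof}
We maintain that the allocation is EFX and each agent holds a record. We consider the three branches of the loop.

\emph{Case 1}: $R$ contains all bundles. Each agent has one pointer, so there is a cycle. The pointer of a content agent strictly decreases the distance to the bundles of discontent agents. Hence the cycle contains a discontent agent. A favourite is a close record, so each agent on the cycle receives a close record. The invariant holds by Lemma~\ref{lem:moves}(a) and (b), and the number of content agents increases.

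\emph{Case 2}: $X=X_k\notin R$ and $Y=X_{k+1}\in R$. The holder $a$ of $X$ is content. Suppose that she envies $Y$. As $X$ is a close record for her and $Y$ comes right after it, $Y$ is then a close record too. This gives $X\in R$, a contradiction. Therefore $X$ is still a record for $a$ after the exchange. No other bundle gains a predecessor, so the invariant holds.

For the same reason, all arcs into bundles of $R$ survive. Hence $R$ does not shrink. If it does not grow, then the number of pairs in which a bundle outside $R$ comes before a bundle in $R$ drops by one. Thus Case 2 occurs $O(n^3)$ times in a row. It does not change who is content, so Case 1 occurs at most $n$ times. It follows that Case 3 is reached in polynomial time.

\emph{Case 3}: $R$ is a proper, possibly empty, initial segment of the line. Let $K$ be the set of holders of the other bundles. All of them are content. We claim that no bundle in $R$ is close for any $a\in K$. Otherwise, the first close bundle for $a$ in the line belongs to $R$. The bundles before it are not close, so it is a record for her. Her own bundle then has an arc into $R$, a contradiction.

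The holder of $X_n$ is in $K$. Her bundle is a record in the last position, so it is a favourite. By Lemma~\ref{lem:moves}(c), adding $t$ to it preserves EFX. Let $M_a$ keep its value from before this step. Each $a\in K$ now has utility at least $M_a-|t|_a$, and rotating envy cycles within $K$ only increases it. No bundle is worth more than $M_a$ to her. She therefore satisfies (B) and (G) at the end by Lemma~\ref{lem:moves}(b). The other agents keep their bundles, so the result is EFX.

By the claim, no agent in $K$ envies an agent outside $K$. There is no envy cycle within $K$. Among the agents outside $K$, envy only goes forward in the line. Hence the result is acyclic. \qed
\end{proof}

Starting from empty bundles and adding the bads in their order gives the following strengthening of the result in \cite{li}.

\begin{corollary}\label{cor:acyclic}
For any number of agents, an acyclic EFX allocation of ordered pure bads exists and can be computed in polynomial time.
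\end{corollary}

We can now add any other items. They need not respect a common order, and they may be mixed.

\begin{theorem}\label{thm:parts}
With ordered pure bads and general additive utilities for all other items, an EF1-EF1-EFX allocation exists and can be computed in polynomial time.
\end{theorem}

\begin{proof}
Let $B$ be an acyclic EFX allocation of the pure bads. Order the agents so that $a$ comes before $b$ whenever $a$ envies $b$ in $B$. Allocate the goods and mixed items by round-robin in this order. In her turn, an agent picks a remaining item of highest utility if that utility is positive, and passes otherwise. Call the result $G$. Give each dummy and non-pure bad to an agent with zero utility for it.

The final allocation $A$ has $A^+=G$ and $A^-=B$. Also, for all agents $a,b$,
\[
u_a(A_a)=u_a(G_a)+u_a(B_a)\quad\text{and}\quad u_a(A_b)\leq u_a(G_b)+u_a(B_b).
\]
Count a pass as a pick of utility zero. Each agent then weakly prefers each of her picks to every later pick.

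Let $a$ come before $b$. Comparing picks round by round gives $u_a(G_a)\geq u_a(G_b)$. So if $a$ envies $b$ in $A$, then she does so in $B$, and $B_a\neq\emptyset$. Removing any bad of $B_a$ ends her envy in $B$, and hence in $A$.

Let $a$ come after $b$. Then $u_a(B_a)\geq u_a(B_b)$. So if $a$ envies $b$ in $A$, then she does so in $G$. If she envies $b$ in $G$, then $b$ picked some item $g$ in the first round. Comparing each pick of $a$ with the next pick of $b$ gives $u_a(G_a)\geq u_a(G_b\setminus\{g\})$. Removing $g$ thus ends her envy in $G$ and in $A$. Hence $A$ and $A^+$ are EF1. \qed
\end{proof}

Unlike for absolute identical utilities, we cannot add PO. The next observation also gives a negative answer to the question in \cite{aw} of whether EF1$^3$ and PO are compatible for general utilities.

\begin{proposition}\label{pro:po}
There is a problem with $2$ agents and absolute ordered utilities for $2$ pure goods and $2$ pure bads, in which no allocation is EF1$^3$ and PO.
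\end{proposition}

\begin{proof}
Each good is worth $2$ to agent 1 and $1$ to agent 2. Each bad is worth $-1$ to both. EF1$^3$ forces one good and one bad for each agent, which gives utilities $(1,0)$. Giving everything to agent 1 yields $(2,0)$. \qed
\end{proof}

\section{Absolute ordered utilities in one pass}\label{sec:pass}

We turn to EFX for the whole manna. A \emph{one-pass algorithm} is a deterministic algorithm that receives the items, with their utilities, in the common order. It does not know what comes next, or whether anything does. It adds each item to one of $n$ bundles and never takes it out, but it may reassign the bundles at any time. Minimax \cite{aw} and the algorithms for ordered goods \cite{plaut} and ordered bads \cite{li} are of this kind. As the input may end at any point, a one-pass algorithm that guarantees EFX must have an EFX assignment of its bundles after each item.

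\subsection{Case of two or three agents}

Two agents are easy, even with mixed items.

\begin{proposition}\label{pro:two}
With $2$ agents and non-zero absolute ordered utilities, a one-pass algorithm returns an EFX allocation.
\end{proposition}

\begin{proof}
Before adding a pure good, swap the bundles if the agents envy each other. Both then hold favourites. In either case some bundle is unenvied, and Lemma~\ref{lem:moves}(c) applies. Add a pure bad by Lemma~\ref{lem:moves}(d) and (c). Give a mixed item to the agent who likes it. This increases nobody's envy and creates no new condition in (B) or (G). \qed
\end{proof}

For three agents, we place each bad so that later envy cycles can be broken. Whenever possible, we add it to a bundle that is a favourite of \emph{two} agents.

Suppose that agent $c$ envies a bundle $X$. We call this envy \emph{blocked by $s$} if $s$ is the last bad in $X$ and $M_c-u_c(X)>|s|_c$. This means that $c$ would violate (B) if she took $X$.

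\begin{theorem}\label{thm:three}
With $3$ agents, absolute ordered utilities and no mixed items, an EFX allocation exists and can be computed in polynomial time. With non-zero utilities, Algorithm~\ref{alg:three} returns one in one pass, using $O(m)$ operations.
\end{theorem}

\begin{algorithm}
\caption{An EFX allocation for three agents.}\label{alg:three}
\begin{algorithmic}[1]
\Procedure{Shared Favourite}{$[m],(u_1,u_2,u_3)$}
\For{$t=1,\ldots,m$}
\If{$t$ is a bad}
\If{some bundle $X$ is a favourite of at least two agents}
\State unless $X$ is a favourite of its holder, swap it with a favourite of hers
\State add $t$ to $X$
\Else
\State give each agent her favourite, and add $t$ to any bundle
\EndIf
\Else
\While{there is an envy cycle}
\If{no envy on this cycle is blocked}
\State rotate the cycle
\Else
\State let the envy of $c$ for $X$ be blocked by the earliest bad on the cycle
\State let $Y$ be the bundle of $c$, and $Z$ the third bundle
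\State let $x$ and $z$ be the holders of $X$ and $Z$
\If{$x$ envies $Y$}
\State give $Z$ to $c$, let $z$ choose $X$ or $Y$, and give the other to $x$
\Else
\State swap the bundles of $c$ and $z$
\EndIf
\EndIf
\EndWhile
\State add $t$ to an unenvied bundle
\EndIf
\EndFor
\State \Return the allocation
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{proof}
By Lemma~\ref{lem:zero}, we may assume that all items are pure. Call an allocated item $s$ \emph{settled} if $r_a\leq|s|_a$ for all three agents $a$. The settled items form an initial segment of the order. We maintain three invariants.
\begin{enumerate}
\item[(I1)] The allocation is EFX.
\item[(I2)] A settled item stays settled.
\item[(I3)] Each allocated bad is settled, or was added to a bundle that was at that moment a favourite of at least two agents.
\end{enumerate}
By Lemma~\ref{lem:moves}(c), adding a good to an unenvied bundle, or a bad to a favourite of its holder, preserves (I1) and (I2). A reassignment in which no utility drops preserves (I2).

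Let $t$ be a bad. Suppose that $X$ is a favourite of two agents but not of its holder. A favourite of the holder then belongs to one of these two agents, so the swap gives both participants a favourite. Suppose instead that no bundle is a favourite of two agents. Then the three agents have unique and distinct favourites. After they receive them and $t$ is added, $t$ is settled. In both situations, the invariants hold by Lemma~\ref{lem:moves}(a) and (c).

Let $t$ be a good, and consider one round of the while loop. If no envy on the cycle is blocked, then each mover gains and satisfies (B). She satisfies (G) by Lemma~\ref{lem:moves}(a).

Otherwise, let $s$ be the earliest bad that blocks an envy on the cycle, and let $c,x,z$ and $X,Y,Z$ be as in the algorithm. Neither $X$ nor $Y$ is a favourite of $c$, so $Z$ is. We have
\begin{equation}\label{eq:c}
r_c=u_c(Z)-u_c(Y)>u_c(Z)-u_c(X)>|s|_c.
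\end{equation}
Thus $s$ is not settled. Moreover, $c$ satisfies (B) and (G), so
\begin{equation}\label{eq:early}
\text{each bad in $Y$ and each good in $Z$ precedes $s$.}
\end{equation}
By (I3), two agents weakly preferred $X$ to $Z$ just before $s$ was added. Since then, $X$ has gained only $s$ and goods, and $Z$ has gained only bads. Each of these two agents $a$ therefore has $u_a(Z)-u_a(X)\leq|s|_a$ now. By \eqref{eq:c}, neither is $c$. Hence one of them is $z$, and
\begin{equation}\label{eq:z}
u_z(Z)-u_z(X)\leq|s|_z.
\end{equation}

\emph{Case 1}: $x$ envies $Y$. Agent $c$ gets her favourite. Agent $x$ had regret at most $|s|_x$ by (B), and her utility does not drop. Agent $z$ gets the better of $X$ and $Y$, so her regret is at most $|s|_z$ by \eqref{eq:z}. Thus $s$ becomes settled, and so (I2) holds. By \eqref{eq:early}, no bad in $X$ or $Y$ comes after $s$. Hence $x$ and $z$ satisfy (B). Agent $x$ satisfies (G) by Lemma~\ref{lem:moves}(a). Agent $z$ can envy only $Z$, whose goods precede $s$, so she satisfies (G) too.

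\emph{Case 2}: $x$ does not envy $Y$. The cycle then has length three, so $z$ envies $Y$. By \eqref{eq:early} and the choice of $s$, this envy is not blocked. After the swap, $z$ has gained and satisfies (B) and (G), and $c$ holds her favourite.

Each round settles a new item, or increases the sum of utilities without unsettling any item. So none of the six assignments of the bundles occurs twice. The loop ends within five rounds, at an acyclic allocation, and $t$ is added to an unenvied bundle.

It is enough to store the nine utilities of agents for bundles and the last bad of each bundle. Hence each item takes $O(1)$ operations. \qed
\end{proof}

\subsection{Case of more agents or mixed items}

Neither restriction in Theorem~\ref{thm:three} can be dropped for one-pass algorithms.

\begin{proposition}\label{pro:four}
For each $n\geq 4$, no one-pass algorithm guarantees EFX with absolute ordered utilities for pure goods and pure bads.
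\end{proposition}

\begin{proof}
Two agents have type 1 and the others have type 2. First come $n-2$ \emph{heavy} bads, worth $-8$ to all. Next comes a bad $x$, worth $-3$ to type 1 and $-5$ to type 2. Then come bads $y_1,y_2,y_3$, worth $-2$ to all.

The first $n$ items must go to different bundles, because EFX does not allow a bundle with two bads next to an empty one. By (B), each further bad must join a bundle that, without it, is a favourite of its holder. So $y_2$ joins $y_1$, and $y_3$ joins $\{x\}$ or $\{y_1,y_2\}$. Let $X$ be the bundle with $y_3$, and $Z$ the other bundle without a heavy bad. Call type 1 \emph{keen} in the first case, and type 2 keen in the second. The utilities are as follows.

\begin{center}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{cc|cc|cc}
 & & \multicolumn{2}{c|}{keen type} & \multicolumn{2}{c}{other type}\\
$X$ & $Z$ & $X$ & $Z$ & $X$ & $Z$\\ \hline
$\{x,y_3\}$ & $\{y_1,y_2\}$ & $-5$ & $-4$ & $-7$ & $-4$\\
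$\{y_1,y_2,y_3\}$ & $\{x\}$ & $-6$ & $-5$ & $-6$ & $-3$
\end{tabular}
\end{center}

Now send $k=2n-3$ goods, each worth $2$ to the keen type and $\varepsilon=1/(2n)$ to the other type. Note that $(k+1)\varepsilon<1$. Suppose that the final allocation is EFX, and keep the names $X$ and $Z$ for the extended bundles.

An agent of the other type cannot hold $X$, because she would envy $Z$ by at least $3-k\varepsilon>2$. So a keen agent holds $X$, and some agent of the other type holds a heavy bad. The latter envies both $X$ and $Z$ by at least $1-k\varepsilon>\varepsilon$. By (G), these two bundles contain no goods. Hence one of the $n-2$ remaining bundles contains at least three goods. Without one of them, it is worth at least $-4$ to the holder of $X$, whose utility is at most $-5$. This violates (G). \qed
\end{proof}

\begin{proposition}\label{pro:mixed}
With $3$ agents, no one-pass algorithm guarantees EFX with non-zero absolute ordered utilities if mixed items are allowed.
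\end{proposition}

\begin{proof}
First come two bads, worth $-10$ and $-7$ to all. They must go to different bundles, say $X$ and $Y$ respectively. Let $Z$ be the third bundle. Next come mixed items $t_1$ and $t_2$, where $t_i$ is worth $1$ to agent $i$ and $-1$ to the others. Whoever holds $X$ or $Y$ envies $Z$ by more than $1$. So agent $i$ must hold $t_i$. This follows from (B) if $t_i\in X\cup Y$, and from (G) if $t_i\in Z$. It determines the holders $x,y,z$ of $X,Y,Z$.

Now send seven goods, each worth $1$ to $y$ and $1/10$ to $x$ and $z$. Suppose that the final allocation is EFX. Everybody values $Z$ at least at $-1$. Agents $x$ and $z$ value both $X$ and $Y$ below $-5$, and agent $y$ values $X$ at most at $-3$. By (B), a mixed item in $X$ forces $x$ to hold $X$, and a mixed item in $Y$ forces $y$ to hold $Y$. By (G), a mixed item in $Z$ forces $z$ to hold $Z$. Two bundles contain a mixed item, so all holders are unchanged.

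Agent $x$ has utility at most $-8.3$, and values $Y$ and $Z$ at least at $-8$. By (G), all seven goods are in $X$. Without one of them, $X$ is worth at least $-5$ to $y$, whose utility is at most $-6$. This violates (G). \qed
\end{proof}

Together, the results of this section answer our first question.

\begin{corollary}\label{cor:onepass}
With non-zero absolute ordered utilities, some one-pass algorithm guarantees EFX if and only if $n=2$, or $n=3$ and mixed items are excluded.
\end{corollary}

\section{Absolute ordered utilities with any number of agents}\label{sec:any}

Proposition~\ref{pro:four} limits a class of algorithms and does not rule out EFX allocations. If all goods precede all bads, then the algorithms of \cite{plaut} and \cite{li} can simply be run one after the other. The difficulty starts when one item is out of place. We now solve this case for any number of agents.

A good that is out of place is handled by Theorem~\ref{thm:acyclic}. For a bad $e$ that is out of place, Algorithm~\ref{alg:delay} postpones the decision. It allocates goods that come after $e$, which we call \emph{late}, while it protects some agents who could still take $e$.

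For the current allocation of goods, let $\tau_a=M_a-|e|_a$. This is the utility that $a$ would get from a favourite together with $e$. As before, $a$ is \emph{content} if $u_a(A_a)\geq\tau_a$. She is \emph{safe} if $u_a(Y\setminus\{g\})\leq\tau_a$ for each bundle $Y$ and each late good $g\in Y$. Safety does not depend on who holds which bundle.

The algorithm keeps a set $S$ of protected agents and a favourite $f(a)$ for each $a\in S$. We say that $a$ \emph{points} to the holder of $f(a)$. Let $d(a)$ be the least number of pointers leading from a discontent agent to $a$. Let $\ell_a=\tau_a$ for content members of $S$, and $\ell_a=u_a(A_a)$ for all other agents. Agent $a$ \emph{wants} a bundle $Y$ if $u_a(Y)>\ell_a$.

\begin{theorem}\label{thm:one}
Consider any number of agents with absolute ordered utilities and no mixed items. Suppose that, apart from at most one item, all goods precede all bads. Then an EFX allocation exists and can be computed in polynomial time.
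\end{theorem}

\begin{algorithm}
\caption{An EFX allocation of goods and one bad $e$.}\label{alg:delay}
\begin{algorithmic}[1]
\Procedure{Postponed Bad}{$[n],[m],(u_1,\ldots,u_n)$}
\State allocate the goods before $e$, in order, by envy-cycle elimination
\State $S\gets[n]$; choose a favourite $f(a)$ for each agent $a$
\While{some agent is discontent and some late good is unallocated}
\State keep in $S$ only the agents reachable by pointers from discontent agents
\If{nobody wants some bundle $Y$}
\State add the next late good to $Y$
\Else
\For{each bundle $Y$}
\If{$Y=f(a)$ for some $a\in S$}
\State $w(Y)\gets$ such an agent $a$ with the least $d(a)$
\Else
\State $w(Y)\gets$ any agent who wants $Y$
\EndIf
\EndFor
\State find a cycle of the map $Y\mapsto A_{w(Y)}$, and give each $Y$ on it to $w(Y)$
\EndIf
\EndWhile
\State rotate a cycle of pointers in $S$, and give $e$ to an agent on it
\State allocate the remaining goods, in order, by envy-cycle elimination
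\State \Return the allocation
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{proof}
By Lemma~\ref{lem:zero}, we may assume that all items are pure. The goods before the first bad are allocated by envy-cycle elimination. That is, we add each good to an unenvied bundle and then rotate envy cycles until none is left. By Lemma~\ref{lem:moves}(a) and (c), the result is acyclic and EFX. The bads after the last good can be added at the end by Lemma~\ref{lem:moves}(d) and (c). It remains to treat the items in between.

If the exceptional item is a good, then we add the bads that precede it by Theorem~\ref{thm:acyclic}. The allocation stays acyclic, so we can add the good to an unenvied bundle.

If the exceptional item is a bad $e$, then we run Algorithm~\ref{alg:delay} on $e$ and the goods. We first note that a content and safe agent $a$ satisfies (G). For late goods, this follows from $u_a(A_a)\geq\tau_a$ and safety. For earlier goods, it follows from $r_a\leq|e|_a$.

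We maintain the following invariant in the while loop. The allocation is EFX. The set $S$ is non-empty, contains all discontent agents, and contains only safe agents. For each $a\in S$, the bundle $f(a)$ is a favourite of $a$ and is held by a member of $S$. This is true initially, as no late good has been allocated. It stays true when $S$ is pruned, where each discontent agent counts as reachable from herself.

Observe that $\ell_a\leq u_a(A_a)$ for all agents, and $\ell_a\leq\tau_a<M_a$ for all $a\in S$. In particular, each $a\in S$ wants $f(a)$.

\emph{Case 1}: Nobody wants $Y$, and the good $g$ is added to it. The bundle $Y$ is unenvied. By Lemma~\ref{lem:moves}(c), the result is EFX and content agents stay content. Let $a\in S$. Then $u_a(Y)\leq\tau_a$, and so $u_a(Y\cup\{g\})\leq\tau_a+|e|_a=M_a$. Hence $M_a$ is unchanged and $f(a)$ is still a favourite. Removing any good from $Y\cup\{g\}$ leaves utility at most $u_a(Y)\leq\tau_a$, because $g$ is small. Hence $a$ stays safe.

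\emph{Case 2}: Each bundle is wanted. Call the agents $w(Y)$ for $Y$ on the chosen cycle \emph{movers}. They hold exactly the bundles on the cycle, so the step is a reassignment. Each mover gets a bundle that she wants. A content member of $S$ thus stays content, and she satisfies (G) because she is safe. Every other mover strictly gains. So the allocation is EFX and nobody becomes discontent. Each bundle $f(a)$ with $a\in S$ keeps its holder or goes to a member of $S$. The invariant holds.

We next bound the number of consecutive rounds of Case 2. Let a mover $a$ be a content member of $S$. Then $d(a)\geq1$, and her bundle is $f(b)$ for some $b\in S$ with $d(b)=d(a)-1$. Hence $w(A_a)$ is a mover in $S$ with a smaller value of $d$. Repeating this argument, we find a discontent mover. So in each round a discontent agent gains, or all movers gain. A discontent agent never loses, and a content agent stays content. As the bundles are fixed, there are at most $n^2$ rounds of the first kind. There are at most $n^2$ consecutive rounds of the second kind. The loop thus ends in polynomial time.

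At this point, the pointers in $S$ contain a cycle, possibly a loop. Rotating it gives favourites to safe agents, preserves EFX and increases no regret. One of these agents, $a$, takes $e$. Her utility becomes $\tau_a$, and no bundle is worth more than $\tau_a+|e|_a$ to her. She therefore satisfies (B), and (G) for the goods before $e$. She satisfies (G) for the late goods by safety. Nobody else's envy increases. Hence the allocation is EFX.

If late goods remain, then the loop ended because all agents were content. So now $r_b\leq|e|_b$ for each agent $b$. Rotating an envy cycle preserves these inequalities, and so does adding a late good to an unenvied bundle. As $e$ is the only allocated bad, (B) holds throughout. By Lemma~\ref{lem:moves}(a) and (c), so does (G). \qed
\end{proof}

\begin{corollary}\label{cor:one}
With absolute ordered utilities and no mixed items, an EFX allocation exists for any number of agents if there is at most one good or at most one bad.
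\end{corollary}

The common order cannot be dropped here, because the counterexample in \cite{hosseini} has a single good and no mixed items.

\section{Conclusions}\label{sec:con}

We replaced agreement on the absolute values of items by agreement on their order. With non-zero utilities, one pass still achieves EFX for two agents, and for three agents without mixed items, but in no other case. For any number of agents, ordered pure bads have an acyclic EFX allocation. This led to EF1-EF1-EFX allocations with arbitrary other items. Without mixed items, we also obtained EFX for any number of agents when all goods precede all bads apart from one item. Table~\ref{tab:results} lists these results.

Two questions remain. Do EFX allocations always exist with absolute ordered utilities, in particular for four agents without mixed items or three agents with them? And if both the goods and the bads are ordered, can an EF1 allocation be EFX on both parts at once?

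\begin{table}
\centering
\caption{Results for absolute ordered utilities. Key: $\checkmark$ means possible in polynomial time, and $\times$ means not always possible. The one-pass row assumes non-zero utilities.}\label{tab:results}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|l|c|c|c|}
\hline
property & \multicolumn{2}{c|}{no mixed items} & mixed items\\ \cline{2-4}
 & $n=3$ & $n\geq4$ & $n\geq3$\\ \hline
EF1-EF1-EFX & \multicolumn{3}{c|}{$\checkmark$ (Thm~\ref{thm:parts})}\\ \hline
EFX in one pass & $\checkmark$ (Thm~\ref{thm:three}) & $\times$ (Prop~\ref{pro:four}) & $\times$ (Props~\ref{pro:four}, \ref{pro:mixed})\\ \hline
EFX, one good or one bad & \multicolumn{2}{c|}{$\checkmark$ (Thm~\ref{thm:one})} & open\\ \hline
EFX & $\checkmark$ (Thm~\ref{thm:three}) & open & open\\ \hline
\end{tabular}
\end{table}

\end{document}
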